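# Achievability and Converse Distortion Bounds for Sublinearly Sparse Signals with Unknown Measurement Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a $k$-sparse $x\in\mathbb C^n$ from $y=A\,\mathcal T(x,\theta)+w$, where $\theta$ is unknown and $\mathcal T$ satisfies the four regularity properties of Akçakaya and Tarokh. For $k=o(n)$ and $m\sim Ck\log(n/k)$ measurements, we give an explicit achievable distortion for every $C>0$. It is less than a quarter of the earlier bound for the values of $C$ that the earlier proof allows. An exponential-time decoder attains it with Gaussian matrices, and also with partial Fourier matrices having two random phase modulations. For $k\to\infty$ we prove a worst-case strong converse for every matrix ensemble of the same power. The bounds meet in two limits. One is high signal power at fixed parameter-induced error, with at least two acquisition blocks and squared condition number at least two. The other is a large Lipschitz constant, with at least three blocks.**

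## I. Introduction

Suppose that a $k$-sparse vector $x\in\mathbb C^n$ of energy $P$ is observed through

$$y=A\,\mathcal T(x,\theta)+w. \tag{1}$$

Here $A$ has $m$ rows and $w\sim\mathcal N_C(0,\sigma^2I_m)$ with $\sigma>0$. The map $\mathcal T$ is known but $\theta$ is not. In magnetic resonance imaging, $\theta$ may describe motion or coil sensitivities.

Akçakaya and Tarokh [1] analyzed (1) for Gaussian $A$. Their bound involves squared upper and lower Lipschitz constants $L$ and $\tau$, a constant $\eta$ bounding the effect of a small change in $\theta$, and a net accuracy $\epsilon$. With $m>Ck\log(n/k)$, they achieve every distortion above

$$(2L\epsilon+2\eta P+\sigma^2)/\tau. \tag{2}$$

Their proof needs $C>16(1+\eta P/\sigma^2)^2$. They left open both necessary conditions and partial Fourier matrices.

General signal sets have been treated through compression codes [2], Lipschitz generative models [3], [4], and posterior sampling [5]. These works control the number of Gaussian measurements by covering numbers, but do not determine the optimal distortion for (1). Guarantees for subsampled transforms on general sets carry logarithmic or coherence factors [6], [7]. Sharp constants are known in the linear model when $C\to\infty$ [8], for binary signals [9], and for i.i.d. priors [10], as well as for denoising signals of constant amplitude [11]. These sharp results have no unknown transformation.

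We address both questions left in [1], allowing random phase modulation in the Fourier case. Our main step is to estimate the convex hull of the images that the true signal produces under nearby parameters. This hull can be approached more closely than the image itself. A stretching argument then turns the upper Lipschitz bound into a further reduction of the distortion.

Section II states the results. Section III describes the decoder and proves achievability, and Section IV proves the converse. Section V evaluates the bounds in an example, and Section VI concludes.

## II. Measurement Model and Main Results

### A. Sensing Matrices

The image $v=\mathcal T(x,\theta)$ lies in $\mathbb C^N$, where $N=nB$ and $B$ is the number of acquisition blocks. Let $F$ be the $N$-point Fourier matrix with unit-modulus entries. Let $F_\Omega$ consist of $m$ independent uniformly chosen rows of $F$. Let $M_1,M_2$ be diagonal with independent uniform phases. We use three ensembles:

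- **(G)** $A$ has i.i.d. $\mathcal N_C(0,1)$ entries.
- **(F2)** $A=F_\Omega M_1FM_2/\sqrt N$.
- **(F1)** $A=F_\Omega M_1$. For this ensemble only, we restrict to pairs $(x,\theta)$ with $m\|v\|_4^4\le\varepsilon_n$, for a known sequence $\varepsilon_n\to0$.

When $m=o(N)$, the restriction in (F1) is met by images whose entries are all $O(N^{-1/2})$.

### B. Assumptions on $\mathcal T(\cdot,\cdot)$

The parameter ranges over a fixed cube $\Theta$. We assume the four properties of [1], writing $L$ for the constant $B(1+\mu)$ used there, so that $0<\tau<L$. For all $x,x'\in\mathbb C^n$ and $\theta,\theta'\in\Theta$:

1. $\mathcal T(\alpha x,\theta)=\alpha\mathcal T(x,\theta)$ for $\alpha\in\mathbb C$.
2. $\|\mathcal T(x,\theta)-\mathcal T(x',\theta)\|^2\le L\|x-x'\|^2$.
3. $\|\mathcal T(x,\theta)-\mathcal T(x,\theta')\|^2\le\eta\|x\|^2$ if $\|\theta-\theta'\|^2\le\xi$.
4. $\|\mathcal T(x,\theta)-\mathcal T(x',\theta')\|^2\ge\tau\|x-x'\|^2$.

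All constants are positive and independent of $n$. As in [1], only the error in $x$ is measured.

### C. Main Results

Logarithms are natural, and we assume

$$k/n\to0,\qquad \frac{m}{k\log(n/k)}\to C\in(0,\infty),\qquad c=1/C.$$

Thus $m\to\infty$ and $m=o(n)$. A distortion $D$ is *achievable* if some decoder knowing $A$, $\mathcal T$ and the constants has $\mathbb P(\|\hat x-x\|^2\ge D)\to0$. The probability is over $A$ and $w$. Convergence must be uniform over $\theta$ and over $k$-sparse $x$ with $\|x\|^2=P$.

Put

$$r=\eta P/2,\qquad \Delta=(\sigma^2+r)(e^{1/C}-1),$$

$$\Phi(\tau)=\begin{cases}\left(\sqrt{\Delta/L}+\sqrt{r\,(1/\tau-1/L)}\right)^2,&\Delta(L-\tau)\le r\tau,\\[2pt] (\Delta+r)/\tau,&\text{otherwise.}\end{cases} \tag{3}$$

The two branches agree on their common boundary.

**Theorem 1 (Achievability).** Let $\mathcal T$ satisfy Properties 1–4. For each of (G), (F2) and (F1), every distortion above

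$$D_{\rm ach}=\min\left\{P,\ \frac{\Delta+r}{\tau},\ \Phi\!\left(\tau-\frac\eta4\right)\right\}$$

is achievable. The last term is omitted if $\eta\ge4\tau$.

*Proof:* See Section III-B. ∎

**Theorem 2 (Strong converse).** Assume also $k\to\infty$. Fix any sequence of matrix ensembles with $\|A\|_F^2\le(1+o(1))mN$ with probability tending to one. Suppose that one of the following holds.

- **(i)** $B\ge2$, $L\ge2\tau$, $D<\Phi(\tau)$, and $P\ge P_0(\sigma,r,C,\tau,L,D)$, with $\eta=2r/P$.
- **(ii)** $B\ge3$, $D<\min\{P,(\Delta+r)/\tau\}$, and $L\ge L_0(\sigma,\eta,P,C,\tau,D)$.

Here $P_0$ and $L_0$ are suitable finite thresholds. Then there are maps satisfying Properties 1–4 for which every decoder has $\mathbb P(\|\hat x-x\|^2\le D)\to0$ along some sequence of admissible pairs $(x,\theta)$.

*Proof:* See Section IV. ∎

Let $D_{\rm opt}$ be the infimum of the distortions achievable for all maps with the given constants. For (G) and (F2), with $k\to\infty$, the theorems give

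$$\lim_{P\to\infty,\ \eta P=2r}D_{\rm opt}=\Phi(\tau)\qquad(B\ge2,\ L\ge2\tau),$$

$$\lim_{L\to\infty}D_{\rm opt}=\min\{P,(\Delta+r)/\tau\}\qquad(B\ge3).$$

In these limits, no ensemble of the same power chosen before $\mathcal T$ does better. As $C\to\infty$, $\Phi(\tau)$ decreases to $\frac{\eta P}{2}(\frac1\tau-\frac1L)$. If Property 3 holds for every $\eta>0$ with a suitable $\xi$, Theorem 1 gives every distortion above $\sigma^2(e^{1/C}-1)/\tau$.

For the values of $C$ used in [1], $\Delta<0.07\sigma^2$. Hence $D_{\rm ach}$ is less than a quarter of (2). Our output need not be sparse, but keeping its $k$ largest entries at most quadruples the distortion. So the bound improves on (2) even if a sparse output is required.

## III. Decoder and Proof of Achievability

### A. Hull-Based Decoder

The centre of the smallest ball containing a bounded Euclidean set is a convex combination of the farthest points of its closure. This gives the classical formula

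$$\operatorname{rad}(X)^2=\sup\tfrac12\mathbb E\|\zeta-\zeta'\|^2, \tag{4}$$

where $\zeta,\zeta'$ are i.i.d. with finite support in $X$. In particular, $\operatorname{rad}^2\le\operatorname{diam}^2/2$ (Jung's bound).

**Covering.** Split $\Theta$ into finitely many cells of squared diameter at most $\xi$. Cover the admissible signals by at most $\binom nk(9P/\epsilon)^k$ patches of squared radius $\epsilon=P/\log(n/k)$. For each patch and cell, let $K_i$ be the closed convex hull of the corresponding images, and let $o_i\in K_i$ be its centre. The index set $\mathcal I$ and these sets satisfy

$$\log|\mathcal I|\le(c+o(1))m,\qquad \operatorname{rad}(K_i)^2\le r+o(1).$$

Every $K_i$ lies in the ball of radius $R=\sqrt{LP}$ about zero. Fix an index $i_*$ whose patch and cell contain $(x,\theta)$.

**Clipping.** For (F2), the unitary matrix $W=FM_2/\sqrt N$ satisfies $\mathbb E\|Wv\|_4^4\le2R^4/N$. So $m\|Wv\|_4^4\le\sqrt{m/N}$ with probability tending to one. Conditioning on $W$ and replacing $\mathcal T$ by $W\mathcal T$ reduces (F2) to (F1).

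For (F1), let $\psi$ be the projection onto $\{\|u\|_\infty\le\beta\}$, where $\beta^2=\sqrt{\varepsilon_n}/m$. Then

$$m\beta^2\to0,\qquad\|v-\psi(v)\|^2\le\|v\|_4^4/\beta^2\to0.$$

For (G), let $\psi$ be the identity. In both cases $\|\psi(u)-v\|\le\|u-v\|+o(1)$, uniformly in $u$. Given the phases, the measurements are i.i.d. copies of $a^*v+w$ with $\mathbb Eaa^*=I$.

**Stages.** Fix $\Delta''>\Delta'>\Delta$, and put $s_0=\sigma^2+r$ and $\bar t=s_0+\Delta'$. Since $\log(\bar t/s_0)>c$, we can choose an integer $S$ and $\delta>0$ with

$$c+c_0\sqrt\delta+\frac1S\log\Big(1+\frac{R^2}{\sigma^2}\Big)<\log\frac{\bar t}{s_0}, \tag{5}$$

where $c_0=4\sqrt{\sigma^2+R^2}+\sigma^{-3}$. Define

$$\kappa_s(z)=s^{-1}e^{-|z|^2/s}+\delta.$$

Start with $\hat v_1=0$ and the uniform distribution $p_1$ on $\mathcal I$. Stage $j=1,\dots,S$ uses $m_1+m_2$ fresh rows, where $m_2=\lceil\sqrt m\rceil$ and $m_1=\lfloor m/S\rfloor-m_2$. Below, $\Pi$ denotes nearest-point projection.

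1. Divide the weight $p_j(i)$ equally among the $2m$ triples $(i,u,s)$ with
$$u\in\{\psi(o_i),\psi(\Pi_{K_i}\hat v_j)\},\qquad s\in\{\sigma^2+4R^2l/m:1\le l\le m\}.$$
For each of $m_1$ measurements $(a,y)$, multiply the weights by $\kappa_s(y-a^*u)$ and normalize. Let $p_{j+1}$ be the final marginal on $\mathcal I$. Let $\bar\nu$ be the average of the distributions held just before the $m_1$ updates.

2. Find a subspace $V$, spanned by at most $R^4/\delta^6$ of the vectors $u$, such that $\Sigma=\int u_\perp u_\perp^*\,d\bar\nu$ has operator norm at most $\delta^3$. Here $u_\perp=u-\Pi_Vu$.

3. Average $\Pi_Va\,y\,\mathbb 1\{|y|\le m^{1/8}\}$ over the other $m_2$ measurements. Round the average to a fixed $1/m$-net, of polynomial size, of the radius-$R$ ball of $V$. This is $\hat v_{j+1}$.

Step 2 can be done greedily. If $\|\Sigma\|>\delta^3$, then $\int u_\perp^*\Sigma u_\perp\,d\bar\nu=\|\Sigma\|_F^2>\delta^6$. So adding some $u$ to $V$ lowers $\operatorname{tr}\Sigma$ by at least $\delta^6/R^2$, and the trace starts at no more than $R^2$.

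**Output.** Let

$$G=\{j\le S:\ \|y\|^2/m-\|\hat v_j\|^2\le\bar t\},$$

where $y$ is the full measurement vector. Let $\hat v$ be the average of $\hat v_j$ over $j\in G$. For a finitely supported distribution $\nu$ on one cell, write $\mathcal T_\nu(x')=\mathbb E_{\theta'\sim\nu}\mathcal T(x',\theta')$. The decoder outputs the centre of

$$X=\{x':\ \|x'\|^2=P,\ \|\mathcal T_\nu(x')-\hat v\|^2\le\Delta''\text{ for some such }\nu\}.$$

It outputs zero if $G$ or $X$ is empty.

The averaging in Step 1 is the progressive mixture method of density estimation; see [12]. The link between one-step information and squared error is used for i.i.d. priors in [10]. Flattening a vector by a modulated Fourier transform is an idea from [13].

### B. Proof of Theorem 1

We first bound the radius of $X$.

**Lemma 3.** $\operatorname{rad}(X)^2$ is at most $D_{\rm ach}$ evaluated with $\Delta''$ in place of $\Delta$.

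*Proof:* Write $\Delta$ for $\Delta''$ in this proof. Take $x,x'\in X$ with witnesses $\nu,\nu'$. Put $a=\|x-x'\|$ and $b=\|\mathcal T_\nu(x)-\mathcal T_{\nu'}(x')\|$. Stretch the segment $[x,x']$ about its midpoint by a factor $\lambda\ge1$. Its new endpoints satisfy

$$\|x_\lambda\|^2+\|x'_\lambda\|^2=2P+(\lambda^2-1)a^2/2.$$

Apply Property 4 to these endpoints, and average over independent $\theta\sim\nu$ and $\theta'\sim\nu'$. By Property 2, the two mean images are within $b+(\lambda-1)\sqrt L\,a$ of each other. By Property 3, the variances are at most $\eta\|x_\lambda\|^2/2$ and $\eta\|x'_\lambda\|^2/2$. Therefore

$$\tau\lambda^2a^2\le\big(b+(\lambda-1)\sqrt L\,a\big)^2+2r+\tfrac\eta4(\lambda^2-1)a^2.$$

Now let $x,x'$ be i.i.d. on $X$ with variance $d$, using one fixed witness for each point. Then $\mathbb Ea^2=2d$ and $\mathbb Eb^2\le2\Delta$. Minkowski's inequality gives

$$\big(\tau\lambda^2-\tfrac\eta4(\lambda^2-1)\big)d\le\big(\sqrt\Delta+(\lambda-1)\sqrt{Ld}\big)^2+r. \tag{6}$$

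Taking $\lambda=1$ gives $d\le(\Delta+r)/\tau$. Also $d\le P$.

It remains to treat $\tau'=\tau-\eta/4>0$ with $\Delta(L-\tau')\le r\tau'$. The left side of (6) is at least $\tau'\lambda^2d$. If $\tau'\sqrt d\ge\sqrt{L\Delta}$, the choice

$$\lambda\sqrt d=\sqrt L\,(\sqrt{Ld}-\sqrt\Delta)/(L-\tau')$$

has $\lambda\ge1$. It yields $\tau'(\sqrt{Ld}-\sqrt\Delta)^2\le r(L-\tau')$, so $d\le\Phi(\tau')$. Otherwise,

$$\sqrt d<\frac{\sqrt{L\Delta}}{\tau'}=\sqrt{\frac\Delta L}+\frac{\sqrt\Delta\,(L-\tau')}{\tau'\sqrt L}\le\sqrt{\Phi(\tau')}.$$

Formula (4) finishes the proof. ∎

For a distribution $\nu$ on pairs $(u,s)$, define

$$\Psi(\nu)=\mathbb E\log\int\kappa_s(a^*v+w-a^*u)\,d\nu.$$

The expectation is over one fresh row and noise sample, given the phases. Let $\Psi_G$ be the same quantity for a Gaussian row.

**Lemma 4.** For (F1), let $\mathcal U$ be a fixed set with $\log|\mathcal U|=O(m)$ whose elements satisfy $\|u\|\le R$ and $\|u\|_\infty\le\beta$. Then $\sup_\nu|\Psi(\nu)-\Psi_G(\nu)|\to0$ in probability. The supremum is over distributions with $u\in\mathcal U$ and $s$ in the grid of Step 1.

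*Proof:* Replacing $v$ by $u_0=\psi(v)$ changes both quantities by $o(1)$, because $\kappa_s\ge\delta$ is Lipschitz and $\mathbb Eaa^*=I$. Replacing $\nu$ by the empirical law of $J$ independent samples changes each by at most $1/(\delta\sigma^2\sqrt J)$ in expectation. It therefore suffices to treat, for fixed $J$, the $e^{O(m)}$ empirical laws of tuples $(u_l,s_l)_{l=1}^J$.

For such a tuple,

$$\Psi=\frac1N\sum_{\omega}g\big((FM_1u_0)_\omega,\dots,(FM_1u_J)_\omega\big),$$

where $g(z)=\mathbb E_w\log\big(J^{-1}\sum_{l=1}^J\kappa_{s_l}(z_0+w-z_l)\big)$. The first three derivatives of $g$ are bounded in terms of $\delta,\sigma,J$.

A uniform phase has the same first two moments as $\mathcal N_C(0,1)$. Lindeberg's replacement argument thus gives

$$|\mathbb E\Psi-\Psi_G|=O\Big(\sum_l\|u_l\|_3^3\Big)=O(\beta).$$

By Parseval's identity, $\Psi$ is $O(\beta)$-Lipschitz in the vector of phase angles. Each angle is a Lipschitz function of a standard Gaussian variable. Gaussian concentration [14] bounds the probability of any fixed deviation by $e^{-\Omega(\beta^{-2})}$. Since $m\beta^2\to0$, a union bound covers all tuples. ∎

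**Lemma 5.** Let $\bar\nu$ and $V$ be as in Step 2, and put $t=\sigma^2+\|v_\perp\|^2$. Then

$$\Psi_G(\bar\nu)\le-1-\log t+c_0\sqrt\delta.$$

*Proof:* Let $z=a^*v_\perp+w\sim\mathcal N_C(0,t)$. Gaussian regression on $z$ gives

$$a^*v+w-a^*u=(1-\rho_u)z+\zeta_u,\qquad\rho_u=v_\perp^*u/t,$$

where the family $(\zeta_u)$ is independent of $z$. Step 2 gives $\int|\rho_u|^2d\bar\nu\le\delta^3/t$. Each $\kappa_s$ is $\sigma^{-3}$-Lipschitz and at least $\delta$. Deleting the terms $\rho_uz$ therefore changes $\Psi_G$ by at most $\sqrt\delta/\sigma^3$.

Condition on $(\zeta_u)$, and set

$$f(z)=\int s^{-1}e^{-|z+\zeta_u|^2/s}d\bar\nu,\qquad h(z)=t^{-1}e^{-|z|^2/t}.$$

Then $\mathbb E(f/h)=1$, $\mathbb E\log h=-1-\log t$, and $\mathbb Eh^{-1/2}=2\sqrt t$. Also

$$\log(f+\delta)\le\log(h+\delta)+\frac{f-h}{h+\delta}\le\log h+\frac fh-1+2\sqrt{\delta/h}.$$

Taking expectations proves the lemma. ∎

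We now analyze the decoder. Here $o(1)$ denotes convergence to zero in probability, uniformly in $(x,\theta)$. Put

$$t_j=\sigma^2+\|v-\hat v_j\|^2,\qquad d_j=\operatorname{dist}(\hat v_j,K_{i_*})^2.$$

Since $v\in K_{i_*}$, we have $t_j-d_j\ge\sigma^2$.

*Accuracy of Step 3.* Averaged over the phases, one measurement has $\mathbb E|y|^4\le2(\sigma^2+R^2)^2$. Its conditional fourth moment is therefore bounded in probability. We have $\mathbb E[ay]=v$. By $\mathbb Eaa^*=I$, truncation causes a squared bias of at most $m^{-1/4}\mathbb E|y|^4$. The variance is at most $m^{1/4}\dim V/m_2$. Hence $\|\hat v_{j+1}-\Pi_Vv\|=o(1)$. Chebyshev's inequality and orthogonality then give, for every $j$,

$$\|y\|^2/m-\|\hat v_j\|^2=t_j+o(1). \tag{7}$$

*Use of Lemma 4.* Given $\hat v_j$, the next estimate is specified by boundedly many proposed vectors and one net point. By induction over the $S$ stages, all vectors that could ever be proposed lie in a set of size $e^{O(m)}$. This set does not depend on $M_1$. Lemmas 4 and 5 thus give, in stage $j$,

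$$\Psi(\bar\nu)\le-1-\log t_{j+1}+c_0\sqrt\delta+o(1). \tag{8}$$

*Growth of the true weight.* Convexity of $K_{i_*}$ gives

$$\|v-\Pi_{K_{i_*}}\hat v_j\|^2\le\|v-\hat v_j\|^2-d_j.$$

Moreover, $\mathbb E\log\kappa_s(y-a^*u)\ge-\log s-(\sigma^2+\|v-u\|^2)/s$. So some triple $(i_*,u,s)$, determined before stage $j$, satisfies

$$\mathbb E\log\kappa_s(y-a^*u)\ge-1-\log\min\{s_0,t_j-d_j\}-o(1).$$

At each update, its log-weight increases by $\log\kappa_s(y-a^*u)$ minus the logarithm of the normalizer. Both terms are bounded. The second has conditional mean $\Psi$ evaluated at the current distribution. Azuma's inequality, concavity of $\Psi$, and (8) yield

$$\frac1{m_1}\log\frac{p_{j+1}(i_*)}{p_j(i_*)}\ge\log\frac{t_{j+1}}{\min\{s_0,t_j-d_j\}}-c_0\sqrt\delta-o(1).$$

Sum over $j$, using $p_{S+1}(i_*)\le1$ and $t_1/t_{S+1}\le1+R^2/\sigma^2$. With $g_j=\log\big(t_j/\min\{s_0,t_j-d_j\}\big)$, condition (5) gives a constant $\epsilon_0>0$ such that

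$$\frac1S\sum_{j=1}^Sg_j\le\log\frac{\bar t}{s_0}-\epsilon_0+o(1). \tag{9}$$

*Conclusion.* For $j\notin G$, (7) gives $g_j\ge\log(\bar t/s_0)-o(1)$. For $j\in G$, it gives

$$g_j\ge\log\frac{\bar t}{\bar t-d_j}-o(1)\ge\log\frac{\bar t}{s_0}+\frac{d_j-\Delta'}{s_0}-o(1).$$

Comparison with (9) shows that $\sum_{j\in G}(d_j-\Delta')<0$ with probability tending to one. In that event $G$ is nonempty. Squared distance to a convex set is convex, so

$$\operatorname{dist}(\hat v,K_{i_*})^2<\Delta'.$$

By Property 2, every point of $K_{i_*}$ is within $o(1)$ of some $\mathcal T_\nu(x)$. Thus $x\in X$ for large $n$. Apply Lemma 3 and take $\Delta''$ sufficiently close to $\Delta$. ∎

## IV. Proof of the Converse

The maps below move many directions of the image as $\theta$ varies. They are discontinuous in $\theta$, which Property 3 permits.

### A. Construction of the Maps

**Constants.** We choose $r_1<r$ and $\Delta_1$, close to $r$ and $\Delta$, with

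$$I_1:=\log\Big(1+\frac{\Delta_1}{\sigma^2+r_1}\Big)<c.$$

In case (i), also choose $\tau_1>\tau$ and $L_1<L$, close to $\tau$ and $L$. Let $d>D$ be the value of (3) at these four perturbed constants. In case (ii), choose $\tau_1>\tau$ so that $d=(\Delta_1+r_1)/\tau_1$ lies in $(D,P)$. In both cases set

$$s=\Delta_1/d,\qquad\gamma=r_1/d,\qquad p=\sqrt{P-d}.$$

**Lemma 6.** In case (i), for sufficiently small perturbations, all vectors with $\operatorname{Re}u^*u'\ge0$ satisfy

$$\tau_1\|u+u'\|^2\le\|\sqrt s\,u+\sqrt{L_1}\,u'\|^2+\gamma\|u\|^2\le L_1\|u+u'\|^2.$$

*Proof:* The middle expression minus the left one is

$$(s+\gamma-\tau_1)\|u\|^2+2(\sqrt{sL_1}-\tau_1)\operatorname{Re}u^*u'+(L_1-\tau_1)\|u'\|^2.$$

On the second branch of (3), $s+\gamma=\tau_1$ and $sL_1\ge\tau_1^2$, so this is nonnegative. On the first branch,

$$\gamma=\tau_1(\sqrt{L_1}-\sqrt s)^2/(L_1-\tau_1).$$

Then $(s+\gamma-\tau_1)(L_1-\tau_1)=(\sqrt{sL_1}-\tau_1)^2$, and the expression is a perfect square.

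The upper bound follows if $s+\gamma\le L_1$. By continuity, it suffices to check strict inequality at the unperturbed constants. On the second branch, $s+\gamma=\tau<L$. On the first, $0<s<L$, and $L\ge2\tau$ gives $\gamma\le(\sqrt L-\sqrt s)^2<L-s$. ∎

**Signals.** Write $x=(x_0,z)\in\mathbb C\times\mathbb C^{n-1}$. As in sparse superposition codes [15], take $k'=k-1$ disjoint sections of $q=\lfloor(n-1)/k'\rfloor$ coordinates. Let $\mathcal Z$ consist of the vectors having one entry $\sqrt{d/k'}$ in each section and zeros elsewhere. The hard signals are $(p,z)$ with $z\in\mathcal Z$. Let $\mathcal K=\operatorname{conv}(\mathcal Z\cup\{0\})$. Inner products within $\mathcal K$ lie in $[0,d]$.

**Rotations.** Let $J=\lceil e^{\sqrt{mn}}\rceil$. Take independent Haar unitaries $U_1,\dots,U_J$ on $\mathbb C^n$ and $Q$ on $\mathbb C^N$. Fix a measurable surjection $j:\Theta\to\{1,\dots,J\}$ and a small constant $\epsilon>0$. With probability tending to one,

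$$|\langle U_j(\epsilon,\zeta),U_{j'}(\epsilon,\zeta')\rangle|\le\epsilon^2\qquad(j\ne j',\ \zeta,\zeta'\in\mathcal K). \tag{10}$$

Indeed, it suffices to check the vertices. This gives $e^{o(n)}$ conditions, each failing with probability $e^{-\Omega(n)}$.

Assume (10). For all $\alpha,\alpha'\in\mathbb C$ and all $j,j'$,

$$\|\alpha U_j(\epsilon,\zeta)-\alpha'U_{j'}(\epsilon,\zeta')\|^2\ge\|\alpha\zeta-\alpha'\zeta'\|^2-d|\alpha-\alpha'|^2. \tag{11}$$

This is immediate for $j=j'$. For $j\ne j'$, the left side is at least $\|\alpha\zeta\|^2+\|\alpha'\zeta'\|^2$. Now use $\langle\zeta,\zeta'\rangle\in[0,d]$ and $-2\operatorname{Re}(\alpha\bar\alpha')\le|\alpha-\alpha'|^2$.

**Homogeneous projection.** For $b>0$ with $p_b=p-b\sqrt d>0$, define

$$\alpha(x)=\frac{x_0}{|x_0|}\,\frac{(|x_0|-b\|z\|)_+}{p_b},$$

with $\alpha(x)=0$ when $x_0=0$. Let $\Pi_\alpha$ be the projection onto $\alpha\mathcal K$. Both $\alpha(x)$ and $\Pi_{\alpha(x)}z$ are homogeneous over $\mathbb C$. At a hard signal they equal $1$ and $z$.

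For $\alpha=\alpha(x)$ and $\alpha'=\alpha(x')$, we claim

$$|\alpha-\alpha'|\le\frac{1+b}{p_b}\|x-x'\|,\qquad
\|\Pi_\alpha z'-\Pi_{\alpha'}z'\|\le2\sqrt d\,|\alpha-\alpha'|+\frac4b|x_0-x_0'|. \tag{12}$$

The first bound holds because soft thresholding is 1-Lipschitz in its argument and in its threshold. The second is clear if $\alpha\alpha'=0$. Otherwise, change the modulus and the phase in turn.

For $a,a'>0$, the identity $\Pi_az=a\zeta$ implies $\Pi_{a'}(z+(a'-a)\zeta)=a'\zeta$. So changing the modulus costs at most $2\sqrt d\,|a-a'|$. Since $0\in\mathcal K$, changing the phase from $u$ to $u'$ costs at most $2|u-u'|\|z'\|$. Finally, $|u-u'|\le2|x_0-x_0'|/|x_0'|$ and $\|z'\|<|x_0'|/b$. This proves (12).

**Case (i).** Take $b=\sqrt p$ and $\mathcal T(x,\theta)=Q\,T_{\alpha(x)}(x,j(\theta))$, where

$$T_\alpha(x,j)=\Big(\sqrt{\tau_1}x_0,\ \ \sqrt s\,\Pi_\alpha z+\sqrt{L_1}(z-\Pi_\alpha z),\ \ \sqrt\gamma\,U_j(\epsilon\alpha,\Pi_\alpha z),\ \ 0\Big).$$

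First hold $\alpha$ fixed. The vectors $u=\Pi_\alpha z-\Pi_\alpha z'$ and $u'=z-z'-u$ satisfy $\operatorname{Re}u^*u'\ge0$, as for any convex projection. By Lemma 6 and (11), $T_\alpha$ satisfies Properties 2 and 4 with constants $L_1$ and $\tau_1$.

By (12), replacing $T_\alpha(x',j')$ by $T_{\alpha'}(x',j')$ costs $O(p^{-1/2})\|x-x'\|$, uniformly in $n$. So $\mathcal T$ satisfies Properties 2 and 4 with $L$ and $\tau$ once $P$ is large.

**Case (ii).** Take $b$ small. With $\alpha=\alpha(x)$, put $\Pi(x)=(p\alpha,\Pi_\alpha z)$ and $K^{-2}=1/\tau-1/\tau_1$. In the manner of outer bi-Lipschitz extensions [16], define

$$\mathcal T(x,\theta)=Q\Big(\sqrt{\tau_1P}\,\alpha,\ \ \sqrt s\,\Pi_\alpha z,\ \ \sqrt\gamma\,U_{j(\theta)}(\epsilon\alpha,\Pi_\alpha z),\ \ K(x-\Pi(x)),\ \ 0\Big).$$

By (11) and $s+\gamma=\tau_1$, the first three components contribute at least $\tau_1\|\Pi(x)-\Pi(x')\|^2$ to a squared distance. Adding the fourth and using Cauchy–Schwarz gives Property 4. By (12), Property 2 holds with a constant $L_0$ independent of $n$.

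**Properties 1 and 3.** Both maps are homogeneous. Also $|\alpha|\le|x_0|/p_b$ and

$$\|\Pi_\alpha z\|^2\le\min\{d|x_0|^2/p_b^2,\ \|z\|^2\}\le\frac{d\,\|x\|^2}{p_b^2+d}.$$

Hence (10) gives, for all $\theta,\theta'$,

$$\|\mathcal T(x,\theta)-\mathcal T(x,\theta')\|^2\le\Big(\frac{2r_1}{p_b^2+d}+\frac{4\gamma\epsilon^2}{p_b^2}\Big)\|x\|^2.$$

Since $r_1<r$ and $p^2+d=P$, the constant is below $\eta=2r/P$ when $\epsilon$ is small and $p_b/p$ is close to one. The latter holds for large $P$ in case (i), and for small $b$ in case (ii).

### B. Proof of Theorem 2

Draw $z\in\mathcal Z$ and $j$ uniformly, and choose $\theta$ with $j(\theta)=j$. In both constructions, the image of $(p,z)$ is

$$Q\big(\text{constant},\ \sqrt s\,z,\ \sqrt{r_2}\,u,\ 0\big).$$

Here $r_2=\gamma(d+\epsilon^2)\ge r_1$, and $u$ is the unit vector along $U_j(\epsilon,z)$.

We show that the best decoder knowing $A,Q,(U_j)$ has success probability $o(1)$ on average over all these variables. Some realization of $Q,(U_j)$ then satisfies (10) and has optimal average success probability $o(1)$, which proves the theorem.

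Condition on $A$. After rotating $y$, write $A=\sqrt N\Lambda^{1/2}V^*$, where $V^*V=I_m$ and $\Lambda$ is diagonal with $\operatorname{tr}\Lambda\le(1+o(1))m$. Represent $\sqrt NV^*Q$ as $HZ$, where $Z$ is an $m\times N$ standard Gaussian matrix and $H=(ZZ^*/N)^{-1/2}$. Reveal $Z$ to the decoder. The remaining randomness in $Q$ is independent of the observation. Subtracting the known first coordinate leaves

$$y=\Lambda^{1/2}H(\sqrt s\,Z_1z+\sqrt{r_2}\,Z_2u)+w,$$

where $Z_1,Z_2$ are column blocks of $Z$.

*Step 1: replace $u$ by a fresh uniform unit vector.* This is a soft covering argument [17]. Given $Z$ and $z$, the $J$ possible contributions $\zeta_j$ of $u$ to $y$ are i.i.d., with $\mathbb E\|\zeta_j\|^2\le r_2\|A\|_F^2/n=O(m)$. Replace by zero those with $\|\zeta_j\|^2>T=m^{3/4}n^{1/4}$. This costs $O(m/T)=o(1)$ in expected total variation. If $\phi$ is the noise density, Cauchy–Schwarz gives

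$$\mathbb E\int\Big|\frac1J\sum_j\phi(y-\zeta_j)-\mathbb E\phi(y-\zeta_1)\Big|dy
\le\Big(\frac1J\,\mathbb E\int\frac{\phi(y-\zeta_1)^2}{\phi(y)}dy\Big)^{1/2}
\le\frac{e^{T/\sigma^2}}{\sqrt J}\to0.$$

So we may take $u=g_0/\|g_0\|$, with $g_0\sim\mathcal N_C(0,I_n)$ independent of all other variables.

*Step 2: pass to a Gaussian model.* The vector $g=(Z_2Z_2^*)^{-1/2}Z_2g_0$ is standard Gaussian and independent of $Z$. Consider

$$y'=\Lambda^{1/2}(\sqrt s\,Z_1z+\sqrt{r_2}\,g)+w. \tag{13}$$

Given $Z,z,g_0$, the means of $y$ and $y'$ differ by $\Lambda^{1/2}\chi$, where

$$\chi=\sqrt s\,(H-I)Z_1z+\sqrt{r_2}\,(HZ_2u-g).$$

Since $m=o(n)$, both $H$ and $Z_2Z_2^*/n$ are $I+o(1)$ in operator norm, in probability [14]. Thus $\|\chi\|^2=o(m)$ in probability. The law of $\chi$ is unitarily invariant, so also $\|\Lambda^{1/2}\chi\|^2=o(m)$ in probability.

The log-likelihood ratio between the two joint laws is therefore $o(m)$ in probability under the law of $y$. It suffices to prove that the success probability in (13) is $e^{-\Omega(m)}$.

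*Step 3: bound the posterior overlap.* This step is a form of the "nothing" phenomenon of [9]. For $0\le\rho\le1$, let $f_\rho$ be the centred complex Gaussian density with covariance

$$\Sigma_\rho=\sigma^2I+\big(r_2+(1-\rho)\Delta_1\big)\Lambda.$$

Write $\Gamma=\sqrt s\,\Lambda^{1/2}Z_1$. The posterior weight of $z'\in\mathcal Z$ is proportional to

$$W(z')=q^{-k'}f_1(y'-\Gamma z')/f_0(y').$$

The total weight is the likelihood ratio of the conditional law of $y'$ against $f_0$. Hence, for any $\epsilon'>0$, it exceeds $e^{-\epsilon'm}$ except with probability at most $e^{-\epsilon'm}$.

Fix a set $\mathcal S$ of $\rho k'$ sections. Condition on $z$, the columns it uses, $g$ and $w$. The total weight of the $z'$ that agree with $z$ exactly on $\mathcal S$ has conditional mean at most

$$q^{-\rho k'}\,\frac{f_\rho(y'-\Gamma z_{\mathcal S})}{f_0(y')}. \tag{14}$$

Unconditionally, the two arguments have densities $f_\rho$ and $f_0$. Apply chi-square tail bounds and a union bound over the $2^{k'}=e^{o(m)}$ sets. Except with probability $e^{-\Omega(m)}$, every density ratio in (14) is at most $e^{2\epsilon'm}\det\Sigma_0/\det\Sigma_\rho$.

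Both $\log\det$ and $\lambda\mapsto\log\big(1+\Delta_1\lambda/(\sigma^2+r_2\lambda)\big)$ are concave, and the latter is increasing. Therefore

$$\log\frac{\det\Sigma_0}{\det\Sigma_\rho}\le\rho\log\frac{\det\Sigma_0}{\det\Sigma_1}\le\rho m(I_1+o(1)).$$

Also $k'\log q=(c+o(1))m$. Set $\rho_0=(d-D)/(2d)$. Markov's inequality shows that the posterior mass of vectors agreeing with $z$ in at least $\rho_0k'$ sections is at most

$$\exp\big(-m[\rho_0(c-I_1)-5\epsilon']\big),$$

except with probability $e^{-\Omega(m)}$. Choose $\epsilon'$ small. The truth and one posterior sample have the same joint law as two independent posterior samples. So two such samples agree in a fraction at least $\rho_0$ of the sections with probability $e^{-\Omega(m)}$.

Finally, any distribution on $\{z'\in\mathcal Z:\|z'-\hat z\|^2\le D\}$ has variance at most $D$. Its mean thus has squared norm at least $d-D$. Two independent samples from it agree on average in a fraction at least $2\rho_0$ of the sections, so they agree in a fraction at least $\rho_0$ with probability at least $\rho_0$.

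Apply this to the posterior conditioned on success. It gives

$$\rho_0\,\mathbb E\big[\mathbb P(\text{success}\mid Z,y')^2\big]\le e^{-\Omega(m)}.$$

The success probability in (13) is therefore exponentially small, as required. ∎

## V. Numerical Example

We evaluate the bounds for $\sigma^2=1$, $P=100$, $\eta=0.02$, $\tau=1$, $B=2$ and $L=2.5$, so that $r=1$. The proof in [1] requires $C>144$ and gives no distortion below $5$.

| $C$ | 1 | 4 | 16 | 144 |
|---|---|---|---|---|
| $(\Delta+r)/\tau$ | 4.437 | 1.568 | 1.129 | 1.014 |
| $D_{\rm ach}$ | 4.437 | 1.568 | 1.010 | 0.727 |
| $\Phi(\tau)$ | 4.437 | 1.566 | 1.003 | 0.721 |

The difference between the first two rows is the gain from the stretching argument. The last row is the optimal worst-case distortion in the limit $P\to\infty$ with $r=1$. We do not claim it as a lower bound at $P=100$.

## VI. Conclusions

For sublinear sparsity, we obtained one explicit distortion bound for Gaussian and phase-modulated Fourier sampling. It is optimal in the worst case, among all ensembles of the same power, in the two limits of Theorem 2. In the high-power limit the optimum has two branches, and the upper Lipschitz constant matters only once enough measurements are taken.

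The exact optimum at general finite $P$ and $L$ remains open, as does the high-power limit for $L<2\tau$. The guarantee applies to each fixed signal rather than to all signals simultaneously, and the decoder takes exponential time.

## References

[1] M. Akçakaya and V. Tarokh, "Distortion-based achievability conditions for joint estimation of sparse signals and measurement parameters from undersampled acquisitions," *Proc. ISIT*, 2013.

[2] S. Jalali and A. Maleki, "From compression to compressed sensing," arXiv:1212.4210.

[3] A. Bora, A. Jalal, E. Price and A. G. Dimakis, "Compressed sensing using generative models," *Proc. ICML*, 2017.

[4] Z. Liu and J. Scarlett, "Information-theoretic lower bounds for compressive sensing with generative models," arXiv:1908.10744.

[5] A. Jalal, S. Karmalkar, A. G. Dimakis and E. Price, "Instance-optimal compressed sensing via posterior sampling," arXiv:2106.11438.

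[6] S. Oymak, B. Recht and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," *Inf. Inference*, 2018.

[7] B. Adcock, J. M. Cardenas and N. Dexter, "A unified framework for learning with nonlinear model classes from arbitrary linear samples," arXiv:2311.14886.

[8] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

[9] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

[10] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[11] K. Takeuchi, "Direct and converse theorems in estimating signals with sublinear sparsity," arXiv:2601.14621.

[12] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

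[13] N. Ailon and B. Chazelle, "The fast Johnson–Lindenstrauss transform and approximate nearest neighbors," *SIAM J. Comput.*, 2009.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] A. Joseph and A. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, 2012.

[16] S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn, "Nonlinear dimension reduction via outer bi-Lipschitz extensions," *Proc. STOC*, 2018.

[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.
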